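# On the conjugate and the subdifferentials of a level sum: a proof by vertical shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We give a short proof of the formula for the Fenchel conjugate of the level sum of two proper convex functions. It uses no minimax, separation or compactness theorem, only the monotonicity of the chord slopes of a concave function of one real variable. It also exhibits the optimal weights. The Seeger–Volle formula for the approximate subdifferential follows at points where the level sum is finite. So does their subdifferential formula, under their exactness and continuity assumptions.*

Keywords: Level sum, max-convolution, Fenchel conjugate, approximate subdifferential.

## 1. INTRODUCTION

Let $X$ be a real linear space, and write $a\vee b$ for the larger of $a$ and $b$. The *level sum* of two functions $f,g:X\to\mathbb R\cup\{+\infty\}$ is

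$$x\in X\mapsto (f\Delta g)(x):=\inf_{u+v=x}\{f(u)\vee g(v)\}.\tag{1.1}$$

The difficulty in conjugating (1.1) is that the maximum couples $u$ and $v$, whereas a weighted average would let them separate. Put

$$\Lambda:=\{(\lambda_1,\lambda_2)\in\mathbb R_+^2:\lambda_1+\lambda_2=1\}.$$

The usual approach expresses the maximum through averages:

$$a\vee b=\max_{(\lambda_1,\lambda_2)\in\Lambda}\{\lambda_1a+\lambda_2b\}.\tag{1.2}$$

After conjugation, one must then exchange a supremum and an infimum. In this note we go the other way and express the average through maxima. For $a,b\in\mathbb R$ and $(\lambda_1,\lambda_2)\in\Lambda$,

$$\lambda_1a+\lambda_2b=\min_{t\in\mathbb R}\big\{[(a-t)\vee b]+\lambda_1t\big\}.\tag{1.3}$$

Indeed, $(a-t)\vee b\ge\lambda_1(a-t)+\lambda_2b$, with equality at $t=a-b$. Conjugation now produces two suprema, which commute. What remains is a question about the single real variable $t$.

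*Example 1.1 (a subsidy):* In the production model of [7, Example 1.3], two factories make $u$ and $v$ at costs $f(u)$ and $g(v)$, and a plan is charged the larger of the two costs. Suppose that the output is sold at prices $y$ and that the first factory receives a subsidy $t$. For convex costs, the best net return is concave in $t$, and a unit of subsidy raises it by an amount between $0$ and $1$. The weight $\lambda_1$ constructed below is the marginal value of this subsidy.

The operation (1.1) appears in Rockafellar [5, Theorem 5.8] and was studied systematically by Seeger and Volle [7]. We take the main theorem of [7] to be the conjugacy formula (Proposition 4.1), together with the two subdifferential formulas that accompany it (Propositions 4.2 and 4.3). All three are proved here with no additional hypothesis.

Seeger and Volle note that the conjugacy formula already occurs in lecture notes of Attouch and in a manuscript of Zălinescu, neither of which we have seen. Their own proof uses (1.2) and Sion's minimax theorem [8]. The exchange needed there can also be justified by the theorem of Fan, Glicksberg and Hoffman [1], or through biconjugation, as in Ghitri and Hantoute [4]. Zălinescu [9, Section 2.8] treats the level sum within a general calculus based on a duality theorem. Friedlander, Macêdo and Pong [2] quote the formulas from [7] and apply them to gauges.

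Reading a multiplier as the slope of an optimal value function is a classical idea; see Gale [3] and Rockafellar [6]. Our contribution is its application through (1.3), which gives both inequalities of the conjugacy formula, the attainment of the minimum and the optimal weights in one computation.

## 2. FENCHEL CONJUGATE OF A LEVEL SUM

### 2.1. The conjugacy formula

Let $X^*$ be any linear space of linear forms on $X$. No topology is needed before Section 3.2. The conjugate of $\varphi:X\to\overline{\mathbb R}$ is

$$\varphi^*(y):=\sup_{x\in X}\{\langle y,x\rangle-\varphi(x)\},\qquad y\in X^*.$$

The function $\varphi$ is *proper* if it never takes the value $-\infty$ and $\operatorname{dom}\varphi:=\{\varphi<+\infty\}$ is nonempty. For such a function, $0\varphi$ is taken to be $0$ on $\operatorname{dom}\varphi$ and $+\infty$ elsewhere. Thus

$$(\lambda\varphi)^*(y)=\sup_{x\in\operatorname{dom}\varphi}\{\langle y,x\rangle-\lambda\varphi(x)\}\quad\text{for all }\lambda\ge0.$$

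This is the quantity denoted by $(\varphi^*\lambda)(y)$ in [7]. It equals $\lambda\varphi^*(y/\lambda)$ when $\lambda>0$.

PROPOSITION 2.1 (cf. [7, Proposition 4.1]): *Let $f,g:X\to\mathbb R\cup\{+\infty\}$ be proper and convex. Then, for every $y\in X^*$,*

$$(f\Delta g)^*(y)=\min_{(\lambda_1,\lambda_2)\in\Lambda}\{(\lambda_1f)^*(y)+(\lambda_2g)^*(y)\},\tag{2.1}$$

*the minimum being attained.*

*Proof:* Put $D:=\operatorname{dom}f\times\operatorname{dom}g$ and

$$p(t):=\sup_{(u,v)\in D}\big\{\langle y,u+v\rangle-[(f(u)-t)\vee g(v)]\big\},\qquad t\in\mathbb R.\tag{2.2}$$

Then $p(0)=(f\Delta g)^*(y)>-\infty$. By (1.3), for every $(\lambda_1,\lambda_2)\in\Lambda$,

$$\begin{aligned}(\lambda_1f)^*(y)+(\lambda_2g)^*(y)&=\sup_{(u,v)\in D}\{\langle y,u+v\rangle-\lambda_1f(u)-\lambda_2g(v)\}\\&=\sup_{t\in\mathbb R}\{p(t)-\lambda_1t\}\ \ge\ p(0).\end{aligned}\tag{2.3}$$

If $p(0)=+\infty$, we are done. Otherwise, we need $\lambda_1\in[0,1]$ such that

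$$p(t)\le p(0)+\lambda_1t\quad\text{for all }t\in\mathbb R.\tag{2.4}$$

Passing from $0$ to $t$ changes the expression in braces in (2.2) by an amount between $0$ and $t$. Hence $p$ is finite, and the slope $\sigma(t):=(p(t)-p(0))/t$ lies in $[0,1]$ for all $t\ne0$. The same expression is jointly concave in $(u,v,t)$ on the convex set $D\times\mathbb R$. Hence $p$ is concave, and $\sigma$ is nonincreasing on $\mathbb R\setminus\{0\}$.

Take $\lambda_1:=\sup_{t>0}\sigma(t)$. Then $\sigma(t)\le\lambda_1$ for $t>0$ and $\sigma(t)\ge\lambda_1$ for $t<0$. Multiplying by $t$ gives (2.4). ■

The proof does not require $f\Delta g$ to be proper, or the infimum in (1.1) to be attained. It also identifies all the minimizers.

COROLLARY 2.1: *In Proposition 2.1, suppose that $(f\Delta g)^*(y)$ is finite. A pair $(\lambda_1,\lambda_2)\in\Lambda$ attains the minimum in (2.1) if and only if*

$$p'_+(0)\le\lambda_1\le p'_-(0),\qquad\text{where } p(t)=((f-t)\Delta g)^*(y).$$

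*Proof:* By (2.3), the pair is optimal exactly when (2.4) holds, that is, when $\sup_{t>0}\sigma(t)\le\lambda_1\le\inf_{t<0}\sigma(t)$. Since $\sigma$ is nonincreasing, these bounds are the one-sided derivatives of $p$ at $0$. ■

### 2.2. Comparison with earlier proofs

The most economical earlier route known to us replaces Sion's theorem by the usual separation proof of [1] for two functions. One forms the set of points of $\mathbb R^2$ that dominate some pair

$$\big(f(u)-\langle y,u+v\rangle,\ g(v)-\langle y,u+v\rangle\big),\qquad (u,v)\in D.$$

One checks that this set is convex, separates it from an open quadrant, proves that the normal vector is nonnegative, and normalizes it. The opposite inequality is verified separately.

In the proof above, the separation theorem and the analysis of the normal are replaced by the definition $\lambda_1=p'_+(0)$, and (2.3) serves for both inequalities. The one existence statement that remains is the supporting line (2.4). The next remark shows that every proof of Proposition 2.1 establishes at least this much.

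*Remark 2.1:* Let $q:\mathbb R\to\mathbb R$ be concave, nondecreasing and $1$-Lipschitz. On $X=\mathbb R^2$, let $f(s,r)=s$ if $r\le q(s)$, and $f(s,r)=+\infty$ otherwise. Let $g$ be $0$ at the origin and $+\infty$ elsewhere, and let $\langle y,(s,r)\rangle=r$. Then

$$p(t)=\sup_{s\in\mathbb R}\big\{q(s)-[(s-t)\vee0]\big\}=q(t).$$

By (2.3), Proposition 2.1 says in this case precisely that $q$ has a supporting line at $0$ with slope in $[0,1]$.

## 3. APPROXIMATE SUBDIFFERENTIAL AND SUBDIFFERENTIAL OF A LEVEL SUM

### 3.1. The approximate subdifferential

If $\varphi(x)$ is finite and $\varepsilon\ge0$, one sets

$$\partial_\varepsilon\varphi(x):=\{y\in X^*:\varphi(z)\ge\varphi(x)+\langle y,z-x\rangle-\varepsilon\ \text{ for all }z\in X\},$$

and $\partial\varphi(x):=\partial_0\varphi(x)$. Equivalently, $y\in\partial_\varepsilon\varphi(x)$ if and only if the nonnegative quantity

$$G_\varphi(x,y):=\varphi^*(y)+\varphi(x)-\langle y,x\rangle$$

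is at most $\varepsilon$.

The next deduction is that of Seeger and Volle, without their compactness argument, since attainment in (2.1) is already known. Their statement assumes that $f$ and $g$ are lower-semicontinuous and that the decomposition of $x_0$ is optimal. Neither assumption is needed.

PROPOSITION 3.1 (cf. [7, Proposition 4.3]): *Let $f$ and $g$ be proper and convex, and suppose that $m:=(f\Delta g)(x_0)$ is finite. Write $x_0=u_0+v_0$ with any $u_0\in\operatorname{dom}f$ and $v_0\in\operatorname{dom}g$. Then, for every $\varepsilon\ge0$,*

$$\partial_\varepsilon(f\Delta g)(x_0)=\bigcup_{(\lambda_1,\lambda_2)\in\Lambda}\ \bigcup_{(\alpha_1,\alpha_2)}\big\{\partial_{\alpha_1}(\lambda_1f)(u_0)\cap\partial_{\alpha_2}(\lambda_2g)(v_0)\big\},\tag{3.1}$$

*where $(\alpha_1,\alpha_2)$ ranges over the pairs in $\mathbb R^2_+$ with*

$$\alpha_1+\alpha_2=\varepsilon+\lambda_1f(u_0)+\lambda_2g(v_0)-m.\tag{3.2}$$

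*Proof:* By Proposition 2.1, $y$ belongs to the left side of (3.1) if and only if some $(\lambda_1,\lambda_2)\in\Lambda$ satisfies

$$(\lambda_1f)^*(y)+(\lambda_2g)^*(y)+m-\langle y,x_0\rangle\le\varepsilon.$$

This inequality can be rewritten as

$$G_{\lambda_1f}(u_0,y)+G_{\lambda_2g}(v_0,y)\le\varepsilon+\lambda_1f(u_0)+\lambda_2g(v_0)-m.$$

It holds exactly when the right side can be split as $\alpha_1+\alpha_2$ with $\alpha_1\ge G_{\lambda_1f}(u_0,y)$ and $\alpha_2\ge G_{\lambda_2g}(v_0,y)$. Such $\alpha_1,\alpha_2$ are automatically nonnegative, so (3.1) follows. ■

### 3.2. The subdifferential

Now let $X$ be a locally convex space and $X^*$ its topological dual. The *inverse sum* of two sets $A,B\subset X^*$ is

$$A\,\#\,B:=\bigcup_{(\lambda_1,\lambda_2)\in\Lambda}(\lambda_1A\cap\lambda_2B).$$

In [7], the next result has a separate proof, based on Rockafellar's rule for marginal functions and Valadier's rule for maxima. Here it comes from the case $\varepsilon=0$ of (3.1), a case also recorded in [7, (4.12)] and [2, Proposition 2.2].

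We quote one standard fact: a proper convex function has a nonempty subdifferential at each point where it is finite and continuous [9, Theorem 2.4.9]. Its only role is to ensure that the sets $0\,\partial f(u_0)$ and $0\,\partial g(v_0)$, which occur in the statement, equal $\{0\}$ rather than $\emptyset$.

PROPOSITION 3.2 (cf. [7, Proposition 4.2]): *Let $f$ and $g$ be proper and convex. Suppose that $x_0=u_0+v_0$ and that*

$$m:=(f\Delta g)(x_0)=f(u_0)\vee g(v_0)$$

*is finite. If $f$ is continuous at $u_0$ and $g$ is continuous at $v_0$, then*

$$\partial(f\Delta g)(x_0)=\begin{cases}\partial f(u_0)\,\#\,\partial g(v_0)&\text{if }f(u_0)=g(v_0),\\ \{0\}&\text{if }f(u_0)\ne g(v_0).\end{cases}$$

*Proof:* For $\varepsilon=0$, the right side of (3.2) is at most $0$. Only $\alpha_1=\alpha_2=0$ can occur, so

$$\partial(f\Delta g)(x_0)=\bigcup_{\substack{(\lambda_1,\lambda_2)\in\Lambda\\ \lambda_1f(u_0)+\lambda_2g(v_0)=m}}\big\{\partial(\lambda_1f)(u_0)\cap\partial(\lambda_2g)(v_0)\big\}.\tag{3.3}$$

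One has $\partial(\lambda f)(u_0)=\lambda\,\partial f(u_0)$ for all $\lambda\ge0$. This is clear for $\lambda>0$. For $\lambda=0$ both sides are $\{0\}$, because $u_0$ is interior to $\operatorname{dom}f$ and $\partial f(u_0)\neq\emptyset$. The same holds for $g$ at $v_0$.

If $f(u_0)=g(v_0)$, every pair in $\Lambda$ occurs in (3.3), and the union is the inverse sum.

Otherwise, assume by symmetry that $f(u_0)>g(v_0)$. Only the pair $(1,0)$ occurs, and the union is $\partial f(u_0)\cap\{0\}$. It remains to show that $u_0$ minimizes $f$. Suppose that $f(u_0+w)<m$ for some $w\in X$. For small $s>0$, convexity gives $f(u_0+sw)<m$, and continuity gives $g(v_0-sw)<m$. This contradicts $(f\Delta g)(x_0)=m$. ■
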